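# Optimal Truthful Reporting of Competence under Noisy Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Students grade their own home exam, and a few of them are asked to retake it under supervision. The retake is unbiased but noisy, so a low score does not prove a lie. How many retakes are needed to keep reports truthful and grades close to competence? Meir, Wagner and Ben-Porat (AAMAS 2026) found the optimal tradeoff for perfect verification and left the noisy case open.

We solve the noisy case for types in $[0,1]$, bounded penalties and uncapped grades. Up to an arbitrarily small audit probability, every mechanism that is truthful under all unbiased noise is dominated by a mixture of rules with two parameters, a *report cutoff* and a *score floor*. Two such rules suffice to optimize any nonnegative weighted sum of verification, expected bias and maximal bias. One rule suffices up to a factor of 2, and this factor is tight. We also find the optimal class for capped grades when bias is measured under worst-case noise, and we refute the limited-liability conjecture of Meir et al.

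**Keywords:** mechanism design; auditing; proper scoring rules

## 1 Introduction

A principal wants to grade agents by their competence, which only the agents know. She collects self-reports and audits some of them. Audits are costly, penalties are bounded, and honest agents must not be graded too low. She can save audits by inflating grades, and the question is at what rate.

Meir, Wagner and Ben-Porat [9] answer this question for audits that reveal competence exactly. Their main result (Theorem 3.4 in [9]) says that every valid mechanism is dominated by a *Monotone-Cutoff Verification* (MCV) mechanism. With cutoff $c$ and lowest allowed grade $-\xi$, MCV grades an honest type $t$ by $\max\{t,c\}$. It audits a report $r$ with probability $(r-c)^+/(r+\xi)$, and gives $-\xi$ for any mismatch.

An exam, however, measures competence with error, and then MCV punishes honest agents. For this case, [9] constructs truthful mechanisms without optimality guarantees and names a tight bound as the main open challenge. It also conjectures that without negative grades, nothing beats mixing "verify everyone" with "give everyone the top grade".

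Our starting point is that the MCV cutoff does two jobs. It pools the low reports, and it is the grade that an agent can secure however her audit turns out. Under noise these jobs need separate parameters.

### 1.1 Related Work

Our problem combines two lines of research.

The first is the elicitation of a mean. Under regularity conditions, a proper scoring rule for the mean is a tangent to a convex function plus a function of the outcome [1, 12]. Such rules are mixtures of threshold rules [6, 13]. We use both ideas. Li, Hartline, Shan and Wu [8] optimize bounded scoring rules to encourage effort. In their problem the outcome is free to observe, and the outcome term cancels from the objective. In ours, that term adds bias and saves audits.

*Mechanism design with verification.* The second line studies costly audits [3, 4, 10]. Audit cutoffs go back to Reinganum and Wilde [11], and the use of rare audits with large rewards to Border and Sobel [4]. Imperfect verification with a known technology is studied in [2, 7]. Das, Yu and Zhang [5] optimize exact audits against the worst equilibrium. The closest work is [9]. We adopt its model and its argument for bounding the audit probability of a report. We know of no earlier optimality result for its noisy setting.

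### 1.2 Our Contribution

Section 3 introduces *Double-Cutoff Verification* (DCV) mechanisms. There the type set is $[0,1]$, grades are uncapped, and our mechanisms audit every report with probability at least $\varepsilon$, for an arbitrarily small $\varepsilon>0$. Up to this $\varepsilon$, we prove the following.

- Every valid mechanism is dominated by a DCV mechanism, simultaneously for all type distributions and all noise (Theorem 3.2).
- For given type and noise distributions, a four-parameter subclass is optimal for every nonnegative weighted objective (Theorem 3.5).
- A two-parameter subclass dominates every valid mechanism up to a factor of 2, and no smaller factor works (Theorem 3.6).
- At equal verification, noise adds at most half its mean absolute deviation to the expected bias of MCV. This bound is tight (Theorem 3.7).

Section 4 allows a cap on grades and any type set containing 0 and 1. It proves exact domination, with no $\varepsilon$, for bias under worst-case noise. Section 5 computes the optimal tradeoff for uniform types under limited liability and worst-case noise.

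## 2 Setting

We use the noisy model of [9]. An agent has a private type $t\in\mathcal T$ and reports some $r\in\mathcal T$, seeking to maximize her expected grade. Except in Section 4, $\mathcal T=[0,1]$.

**Verification.** An audit returns a score $s\sim T$, where $T$ is any distribution on $\mathcal T$ with mean $t$. *Pass/fail noise* is the case $s\in\{0,1\}$.

**Mechanisms.** A mechanism $M$ verifies report $r$ with probability $M_V(r)$. The grade is $M_G(r,s)$ after an audit and $M_G(r,\bot)$ otherwise. These functions are real-valued and Borel. Averaging over the audit decision gives
$$S_M(r,s):=(1-M_V(r))M_G(r,\bot)+M_V(r)M_G(r,s).$$

**Hard requirements.** Fix $\xi\ge0$. A mechanism is *valid* if the following hold for all $t,r\in\mathcal T$ and every $T$ with mean $t$.

- **HR1.** $E_T[S_M(t,s)]\ge E_T[S_M(r,s)]$.
- **HR2′.** $E_T[S_M(t,s)]\ge t$ and $M_G(r,\bot)\ge r$.
- **HR3.** All realized grades are at least $-\xi$.

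The case $\xi=0$ is called *limited liability*. A mechanism is *monotone* if $S_M(r,s)$ is nondecreasing in $s$, so that failing an audit on purpose never helps. Monotonicity is not part of validity, and we give results both with and without it.

**Soft requirements and tradeoffs.** Let $b_M(t,T):=E_T[S_M(t,s)]-t$. An *environment* is a type distribution $p$ together with a noise distribution $T_t$ for each type. We wish to minimize
$$\mathrm{ver}(M):=E_p[M_V(t)],\qquad \mathrm{bias}(M):=E_p[b_M(t,T_t)],\qquad \mathbf B(M):=\sup_{t\in\mathcal T}b_M(t,T_t).$$
One mechanism *dominates* another if it is weakly better on all three measures in every environment.

The *guarantee* of a report is $m_M(r):=\inf_s S_M(r,s)$. HR2′ and HR3 give $m_M(r)\ge(1-M_V(r))r-M_V(r)\xi$. Hence, as in [9], every valid mechanism satisfies
$$M_V(r)\ge\frac{(r-m_M(r))^+}{r+\xi}\qquad(r>0).\tag{1}$$

## 3 Noisy Verification

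### 3.1 The Double-Cutoff Verification Class

A *pair* is a report cutoff $\gamma$ and a score floor $\delta$ taken from
$$C:=\{(\gamma,\delta)\in[0,1]^2:\ \gamma=0\text{ or }\delta\le\gamma\}.$$
Let $C_0\subset C$ be the set of pairs with $\gamma\delta=0$. A pair *pools* the report $r$ if $\gamma>0$ and $r\le\gamma$. Define
$$S_{\gamma,\delta}(r,s):=(\delta-s)^++\begin{cases}\gamma&r\text{ is pooled}\\ s&\text{otherwise,}\end{cases}\qquad F_{\gamma,\delta}(r):=\begin{cases}\gamma&r\text{ is pooled}\\ \delta&\text{otherwise.}\end{cases}$$
Note that $S_{\gamma,\delta}(r,s)\ge F_{\gamma,\delta}(r)\ge\delta$.

For a distribution $\mu$ on $C$, let $S_\mu:=E_\mu[S_{\gamma,\delta}]$ and $m_\mu:=E_\mu[F_{\gamma,\delta}]$. The function $m_\mu$ is nonincreasing and left-continuous. Let
$$q_\mu(r):=\frac{(r-m_\mu(r))^+}{r+\xi},\qquad b_\mu(t,T):=E_\mu\big[(\gamma-t)^++E_T(\delta-s)^+\big],$$
with $q_\mu(0):=0$. We write $[\gamma,\delta]$ for the point mass on a pair.

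**The Double-Cutoff Verification (DCV) mechanism.** The mechanism $\mathcal M^{\mu,\varepsilon}$ takes $\mu$ and $\varepsilon\in(0,1]$ as parameters.

- *Verification:* report $r$ is verified with probability $q(r):=\max\{q_\mu(r),\varepsilon\}$.
- *Grading:* an unverified agent gets $a(r):=\max\{r,m_\mu(r)\}$. A verified agent gets
$$a(r)+\frac{S_\mu(r,s)-a(r)}{q(r)}.$$

For example, take $\mu=[0,c]$ and a report with $q_\mu(r)\ge\varepsilon$. The audit probability is that of MCV. The verified grade is $-\xi$ for $s\le c$ and then rises linearly, passing through $r$ at $s=r$.

**Proposition 3.1.** *Every DCV mechanism is valid, has bias $b_\mu(t,T)$, and gives grades of at most $2/\varepsilon$. It is monotone if $\mu$ is supported on $C_0$.*

*Proof.* Averaging over the audit decision gives $S_\mu$. Under a single pair, the expected grade is $E_T(\delta-s)^+$ plus either $\gamma$ or $t$. A truthful report obtains the larger of the two. This gives HR1 and the bias formula, and HR2′ follows.

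For HR3, use $S_\mu(r,s)\ge m_\mu(r)$. If $m_\mu(r)\ge r$, the verified grade is at least $a(r)\ge0$. Otherwise it is at least $r-(r-m_\mu(r))/q_\mu(r)=-\xi$.

The upper bound follows from $S_\mu\le2$ and $0\le a\le1$. Finally, $S_{\gamma,0}$ and $S_{0,\delta}=\max\{s,\delta\}$ are nondecreasing in $s$. ∎

In a given environment, define
$$\mathrm{VER}(\mu):=E_p[q_\mu(t)],\qquad \mathrm{BIAS}(\mu):=E_p[b_\mu(t,T_t)],\qquad \mathbf B(\mu):=E_\mu[\gamma+\delta].$$
The last two are the expected and maximal bias of $\mathcal M^{\mu,\varepsilon}$; the maximum is attained at $t=0$. Its verification rate lies between $\mathrm{VER}(\mu)$ and $\mathrm{VER}(\mu)+\varepsilon$.

**Theorem 3.2.** *Let $\mathcal T=[0,1]$. For every valid mechanism $M$ there is a distribution $\mu$ on $C$ such that*
$$q_\mu(r)\le M_V(r)\quad\text{and}\quad b_\mu(t,T)\le b_M(t,T)$$
*for all $r$, all $t$ and every $T$ with mean $t$. Thus $\mathcal M^{\mu,\varepsilon}$ dominates $M$ up to an additive $\varepsilon$ in verification. If $M$ is monotone, $\mu$ can be taken on $C_0$.*

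The principal therefore only has to choose $\mu$. The $\varepsilon$ cannot be removed, because the optimal tradeoff is not always attained by a valid mechanism (Appendix A.2).

The proof uses two lemmas. The first is Savage's representation [12], normalized to suit HR2′. We prove it in Appendix A.1 without regularity assumptions. Say that an affine function $L$ *supports* $W$ at $r$ if $L\le W$ on $[0,1]$ and $L(r)=W(r)$.

**Lemma 3.3.** *For every valid $M$ there are a Borel function $h\ge0$ on $[0,1]$ and affine functions $L_r$, $0<r<1$, such that:*

1. *$S_M(r,s)=L_r(s)+h(s)$ for all $r\in(0,1)$ and $s\in[0,1]$;*
2. *$W:=\sup_rL_r$ is finite, $W(t)\ge t$ on $[0,1]$, and $L_r$ supports $W$ at $r$;*
3. *$\liminf_{r\uparrow1}m_M(r)\ge m_M(1)$.*

The second lemma is the main step. It cuts $W$ and $h$ into layers indexed by slope, and turns each layer into a pair.

**Lemma 3.4.** *Let $W,h:[0,1]\to\mathbb R$ satisfy $W(t)\ge t$ and $h\ge0$, with $h$ Borel. There is a distribution $\mu$ on $C$ with the following properties.*

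- *(a) $t+b_\mu(t,T)\le W(t)+E_T[h(s)]$ for every $t$ and every $T$ with mean $t$.*
- *(b) If $L$ supports $W$ at $r\in(0,1]$, then $m_\mu(r)\ge\min\{r,\ \inf_s(L(s)+h(s))\}$.*
- *(c) If every $r\in(0,1)$ has a supporting $L$ with $L+h$ nondecreasing, then $\mu$ is supported on $C_0$.*
- *(d) If $h\equiv0$, we may take $\delta\equiv0$, and then $\mu(\gamma<r)\le|L'|$ for all $r$ and $L$ as in (b).*

*Proof.* For $x\in\mathbb R$, let
$$\varphi(x):=\inf_{t\in[0,1]}(W(t)-xt),\qquad\psi(x):=\inf_{s\in[0,1]}(h(s)+xs).$$
Both functions are finite and concave. The slopes of $\varphi$ lie in $[-1,0]$ and those of $\psi$ lie in $[0,1]$. Also $\varphi(1)\ge0$ and $\psi(0)\ge0$. Put
$$k:=\sup_{x\ge1}\big(\varphi(x)+\psi(x)\big)-\psi(1),\qquad\chi(x):=\min\{x,\psi(x)+k\}.$$
Then $k\ge\varphi(1)\ge0$, and $k$ is finite because $\varphi+\psi\le W(0)+h(0)$. The function $\chi$ is concave, with slopes in $[0,1]$ and $\chi(0)=0$.

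For $y\in(0,1)$, use right derivatives to define
$$\gamma_0(y):=-\varphi'(y),\qquad\delta(y):=\chi'(y),\qquad\gamma(y):=\begin{cases}\gamma_0(y)&\gamma_0(y)>\delta(y)\\0&\text{otherwise.}\end{cases}$$
So $\gamma_0$ is nondecreasing, $\delta$ is nonincreasing, and $(\gamma(y),\delta(y))\in C$. Let $\mu$ be the law of this pair for uniform $y$.

*(a)* Fix $x\ge1$. Every concave $f$ satisfies $f(u+x-1)\ge f(u)+f(x)-f(1)$ for $u\le1$. Hence, for $u,v\in[0,1]$,
$$W(t)\ge\varphi(u+x-1)+(u+x-1)t\ge\Big[ut+\int_u^1\gamma_0\Big]+\varphi(x)+(x-1)t,$$
$$h(s)\ge\psi(v+x-1)-(v+x-1)s\ge\Big[\int_0^v\delta-vs\Big]-k+\psi(x)-\psi(1)-(x-1)s.$$
The second line uses $\psi(v)\ge\chi(v)-k$. Since $\gamma_0$ and $\delta$ are monotone, the maxima of the brackets over $u$ and $v$ are $\int_0^1\max\{\gamma_0,t\}$ and $\int_0^1(\delta-s)^+$.

Take these maxima, average the second line over $T$, and add. The terms in $x-1$ cancel because $E_T[s]=t$. Thus
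$$W(t)+E_T[h]\ge\int_0^1\big(\max\{\gamma_0,t\}+E_T(\delta-s)^+\big)\,dy+\big[\varphi(x)+\psi(x)-\psi(1)-k\big].$$
The supremum of the last bracket over $x\ge1$ is zero. As $\gamma\le\gamma_0$, part (a) follows.

*(b)* Let $x$ be the slope of $L$. Then $L(s)=\varphi(x)+xs$, so $\inf(L+h)=\varphi(x)+\psi(x)$. Moreover, $\varphi(y)\le W(r)-yr=\varphi(x)-r(y-x)$ for all $y$. By concavity,
$$\gamma_0(y)\ge r\ \text{ for }y\ge x,\qquad\gamma_0(y)\le r\ \text{ for }y<x.\tag{2}$$
Let $z$ be the point of $[0,1]$ nearest to $x$. For $y\in(z,1)$ we have $\gamma_0(y)\ge r>0$. Either $\gamma(y)=\gamma_0(y)$ and $r$ is pooled, or $\delta(y)\ge\gamma_0(y)$. In both cases $F_{\gamma(y),\delta(y)}(r)\ge\gamma_0(y)$. For the other $y$, use $F\ge\delta$. This gives
$$m_\mu(r)\ge\chi(z)+\int_z^1\gamma_0.$$
If $\chi(z)=z$, the right side is at least $z+(1-z)r\ge r$. Otherwise $z>0$, and the right side equals $\psi(z)+k+\varphi(z)-\varphi(1)$. For $x\le1$ we have $z=x$, and this is at least $\varphi(x)+\psi(x)$ because $k\ge\varphi(1)$. For $x>1$ it equals $\psi(1)+k$, which is at least $\varphi(x)+\psi(x)$ by the definition of $k$.

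*(c)* Suppose $\gamma(y)>0$. Pick $r\in(0,\gamma_0(y))$ and a supporting $L$ at $r$ with $L+h$ nondecreasing. By (2), the slope of $L$ is at most $y$. So $\psi$ equals $h(0)$ on $[y,\infty)$, and therefore $\delta(y)\in\{0,1\}$. Since $\delta(y)<\gamma_0(y)\le1$, we get $\delta(y)=0$.

*(d)* Here $\chi(y)=\min\{y,k\}$ for $y\ge0$, so each pair is $(0,1)$ or $(\gamma_0(y),0)$. Replace $(0,1)$ by $(1,0)$, which changes neither $b_\mu$ nor $m_\mu$. Now $\gamma(y)\ge r$ for all $y\in(z,1)$, so $\mu(\gamma<r)\le z\le|x|$. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.4 to the functions $W$ and $h$ of Lemma 3.3. By HR1, for every $t\in[0,1]$,
$$E_T[S_M(t,s)]\ge\sup_{0<r<1}E_T[S_M(r,s)]=W(t)+E_T[h].$$
So (a) gives $b_\mu\le b_M$.

By (b), $m_\mu(r)\ge\min\{r,m_M(r)\}$ for $0<r<1$. This extends to $r=1$ by the left-continuity of $m_\mu$ and part 3 of Lemma 3.3. Now (1) gives $q_\mu\le M_V$. The monotone case follows from (c). ∎

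### 3.2 Optimizing the Cutoffs

Once the environment is fixed, a few pairs are enough.

**Theorem 3.5.** *Fix an environment with $\mathcal T=[0,1]$.*

1. *For every valid $M$, some $\mu$ with at most four atoms satisfies $\mathrm{VER}(\mu)\le\mathrm{ver}(M)$, $\mathrm{BIAS}(\mu)\le\mathrm{bias}(M)$ and $\mathbf B(\mu)\le\mathbf B(M)$.*
2. *For all $\lambda_1,\lambda_2,\lambda_3\ge0$,*
$$\inf_{M\text{ valid}}\big(\lambda_1\mathrm{ver}(M)+\lambda_2\mathrm{bias}(M)+\lambda_3\mathbf B(M)\big)=\min_\mu\big(\lambda_1\mathrm{VER}(\mu)+\lambda_2\mathrm{BIAS}(\mu)+\lambda_3\mathbf B(\mu)\big),$$
*where $\mu$ ranges over the mixtures $\alpha[\gamma,\delta]+(1-\alpha)[0,\delta']$. For the infimum over monotone valid mechanisms, the same holds with $\delta=0$.*

Such a mixture has only two guarantee levels. Its audit rule is an MCV rule whose cutoff drops once, at the report $\gamma$.

*Proof.* Start with the $\mu$ of Theorem 3.2. Let $\theta:=\sup\{r:m_\mu(r)\ge r\}$. If $\theta=0$, then $m_\mu$ vanishes on $(0,1]$, so $\mu=[0,0]$ and no reduction is needed. Assume $\theta>0$. Left-continuity gives $m_\mu(\theta)\ge\theta$.

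We first arrange that $m_\mu(\theta)=\theta$. This already holds if $\theta=1$. If $\theta<1$, then $m_\mu(\theta+)\le\theta$. Move a common fraction of the mass on pairs $(\theta,\delta)$ to the corresponding pairs $(0,\delta)$. As the fraction grows, $m_\mu(\theta)$ moves continuously to $m_\mu(\theta+)$, so we can stop at $\theta$. The values of $m_\mu$ above $\theta$ do not change, and $q_\mu$ stays zero on $[0,\theta]$. So none of the three measures increases.

Now let $\mu'$ be any distribution on $C$ with $m_{\mu'}(\theta)=\theta$. Since $m_{\mu'}$ is nonincreasing,
$$\mathrm{VER}(\mu')=E_{\mu'}\Big[\int_{(\theta,1]}\frac{t-F_{\gamma,\delta}(t)}{t+\xi}\,dp(t)\Big].$$
Thus, under this one linear constraint, all three measures are expectations of bounded functions of the pair. The mean of a bounded random vector is a finite convex combination of its values. So we may make $\mu$ finitely supported while preserving $m_\mu(\theta)$ and all three measures.

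For part 1, reweight these atoms to minimize VER, keeping the total mass, $m_\mu(\theta)$, BIAS and $\mathbf B$ fixed. A basic optimal solution of this linear program has at most four atoms.

For part 2, minimize the weighted sum, keeping only the total mass and $m_\mu(\theta)$ fixed. A basic optimal solution has either one atom, or two atoms with distinct values of $F(\theta)$. In the latter case one atom has $F(\theta)<\theta$, so it does not pool $\theta$. Setting its cutoff to zero preserves $m_\mu$ on $[\theta,1]$ and increases no measure. This gives the stated form.

All these steps preserve $C_0$. If both atoms are of the form $[0,\delta]$, replace them by their average floor. This preserves $m_\mu$ and $\mathbf B$, and by convexity it does not increase BIAS. The monotone form follows.

Finally, the parameters range over a compact set. For $t>0$, the value $F_{\gamma,\delta}(t)$ is upper semicontinuous on $C$. By Fatou's lemma the objective is lower semicontinuous, so the minimum exists. The mechanisms $\mathcal M^{\mu,\varepsilon}$ approach it as $\varepsilon\to0$. ∎

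**A single pair.** Using just one pair loses at most a factor of 2, and the pair need not depend on the environment. The resulting mechanism may be non-monotone.

**Theorem 3.6.** *Let $\mathcal T=[0,1]$. For every valid $M$ there is a pair $(x,d)\in C$ with $q_{[x,d]}\le2M_V$ and $b_{[x,d]}\le2b_M$ pointwise. Conversely, for every $\kappa<2$ there are an environment and a valid $M$ such that no single-pair mechanism is within a factor $\kappa$ of both $\mathrm{ver}(M)$ and $\mathrm{bias}(M)$.*

*Proof.* Take $\mu$ from Theorem 3.2. Split it at a median of $\gamma$ as $\mu=\frac12(\mu_H+\mu_L)$, with the higher cutoffs in $\mu_H$. Set
$$x:=E_{\mu_H}[\max\{\gamma,\delta\}],\qquad d:=E_{\mu_L}[\delta].$$
By Jensen's inequality,
$$(x-t)^+\le E_{\mu_H}\big[(\gamma-t)^++(\delta-t)^+\big]\le b_{\mu_H}(t,T),\qquad E_T(d-s)^+\le b_{\mu_L}(t,T).$$
The sum of the left sides is therefore at most $2b_\mu(t,T)$.

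The value $x$ is at least the median, so $\mu_L$ pools no report $r>x$. For such reports $m_\mu(r)\le(x+d)/2\le(r+d)/2$, that is, $r-d\le2(r-m_\mu(r))$. If $d\le x$, the pair $(x,d)$ thus works, since $q_{[x,d]}$ vanishes on $[0,x]$. If $d>x$, the pair $(0,d)$ works, since $q_{[0,d]}$ vanishes on $[0,d]$.

For the lower bound, give probability $\eta$ to type $0$ and $1-\eta$ to type $\frac12$, with pass/fail noise. The mixture $\mu=\frac12[\frac12,0]+\frac12[0,0]$ has
$$\mathrm{BIAS}(\mu)=\frac\eta4,\qquad\mathrm{VER}(\mu)=\frac{1-\eta}{4(\frac12+\xi)}.$$
A pair $(x,d)$ has bias at least $\eta x+(1-\eta)d/2$. If this is below $\eta/2$, then $x<\frac12$ and $d<\eta/(1-\eta)$. For small $\eta$ it follows that $\mathrm{VER}([x,d])=(2-4d)\mathrm{VER}(\mu)$. Take $M=\mathcal M^{\mu,\varepsilon}$, with $\eta$ and $\varepsilon$ small enough. ∎

### 3.3 The Price of Noise

We now compare with MCV under perfect verification. With cutoff $c$, its three measures are
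$$E_p\Big[\frac{(t-c)^+}{t+\xi}\Big],\qquad E_p[(c-t)^+],\qquad c.$$
No DCV mechanism beats this benchmark. Indeed, for $c=E_\mu[\max\{\gamma,\delta\}]$ we have $m_\mu\le c$, and Jensen's inequality gives $(c-t)^+\le b_\mu(t,T)$.

**Theorem 3.7.** *Let $\mathcal T=[0,1]$. In every environment, $[0,c]$ has the same VER and $\mathbf B$ as this benchmark, and*
$$\mathrm{BIAS}([0,c])\le E_p[(c-t)^+]+\tfrac12E|s-t|.$$
*For every value of $E|s-t|$ in $(0,\frac12)$, there are an environment and a cutoff $c$ in which no valid mechanism has lower bias than the right side without verifying more than the benchmark.*

Noise thus costs at most $\frac14$ in expected bias. When $s=t$, we recover the tradeoff of [9] up to $\varepsilon$, using mechanisms that stay valid under every unbiased noise.

*Proof.* We have $m_{[0,c]}\equiv c$ and $(c-s)^+\le(c-t)^++(t-s)^+$. Unbiasedness gives $E(t-s)^+=\frac12E|s-t|$. This proves the first claim.

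For the second, give probability $\eta$ to type $1$ and $1-\eta$ to type $\frac12$. Let type $\frac12$ score $\frac12\pm\sigma$ with equal probabilities, where $\sigma\le\frac12$. Then $E|s-t|=(1-\eta)\sigma$. With $c=\frac12$, the benchmark has zero bias and verifies $\eta/(2+2\xi)$.

If a valid $M$ verifies no more than this, its $\mu$ from Theorem 3.2 has $m_\mu(1)\ge\frac12$. Every pair gives type $\frac12$ a bias of at least $\frac12(F_{\gamma,\delta}(1)-\frac12+\sigma)$. For $\gamma=1$, this holds because the bias is at least $\frac12$. For $\gamma<1$, it follows from $F_{\gamma,\delta}(1)=\delta$ and the score $\frac12-\sigma$. Averaging over $\mu$ gives $\mathrm{bias}(M)\ge(1-\eta)\sigma/2$. ∎

**Limited liability.** The conjectured optimum of [9] gives grade 1 with probability $w$, and otherwise verifies the agent and grades her by her score. It verifies each report with probability $1-w$ and gives type $t$ a bias of $w(1-t)$.

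**Corollary 3.8.** *Let $\xi=0$, $0<w<1$ and $0<\varepsilon<1-w$. The monotone mechanism $\mathcal M^{[0,w],\varepsilon}$ dominates this combination, and verifies every report $r<1$ with strictly smaller probability. Hence the conjecture of [9] is false.*

*Proof.* We have $(w-s)^+\le w(1-s)$. Also $(r-w)^+/r\le1-w$, with equality only at $r=1$. ∎

## 4 Capped Grades

DCV mechanisms may pay large rewards after rare audits. We now require all grades to be at most some $\rho\ge1$, and let $\mathcal T\subseteq[0,1]$ be any type set containing 0 and 1. In return, we measure bias only under pass/fail noise or under worst-case noise.

**The Capped-Cutoff mechanism.** Given a distribution $\nu$ of cutoffs in $[0,1]$, let
$$x(r):=\nu(\gamma<r),\qquad m(r):=E_\nu[\gamma\mathbf 1_{\gamma\ge r}].$$
The mechanism $\mathcal K^\nu$ is defined as follows.

- *Verification:* $q(0):=0$, and for $r>0$,
$$q(r):=\max\Big\{\frac{(r-m(r))^+}{r+\xi},\ \frac{x(r)}{\rho+\xi}\Big\}.$$
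- *Grading:* if $q(r)=0$, the grade is $m(r)$. Otherwise, dropping the argument $r$, choose $a\in[r,\rho]$ and $g\in[-\xi,\rho-x/q]$ with $(1-q)a+qg=m$. An unverified agent gets $a$, and a verified agent gets $g+sx/q$.

Such a choice exists. The interval for $g$ is nonempty by the second term in $q$. The sum $(1-q)a+qg$ ranges over $[(1-q)r-q\xi,\ \rho-x]$. This range contains $m$, by the first term in $q$ and because $m+x\le1$. For definiteness, take $a$ and $g$ at the same relative position in their intervals.

The averaged grade is $m(r)+x(r)s$. As in Proposition 3.1, $\mathcal K^\nu$ is therefore valid and monotone. Its grades lie in $[-\xi,\rho]$, and its bias is $E_\nu(\gamma-t)^+$ under every noise.

**Theorem 4.1.** *Let $\{0,1\}\subseteq\mathcal T\subseteq[0,1]$ and $1\le\rho<\infty$. For every valid $M$ with grades at most $\rho$, some $\mathcal K^\nu$ verifies every report with weakly smaller probability, and gives every type a bias no larger than that of $M$ under pass/fail noise. Hence $\mathcal K^\nu$ also dominates $M$ when bias is measured under worst-case noise.*

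*Proof.* Let $\ell_r(s):=(1-s)S_M(r,0)+sS_M(r,1)$, and put $W(t):=\max\{t,\sup_{r\in\mathcal T}\ell_r(t)\}$ on $[0,1]$. By HR1 and HR2′ for pass/fail noise, $\ell_r$ supports $W$ at each $r\in\mathcal T$. So $W(t)-t$ is the bias of $M$ under that noise.

Apply Lemma 3.4 with $h\equiv0$ and $\delta\equiv0$, and let $\nu$ be the law of $\gamma$. Part (a) gives the bias bound. For $r>0$ we have $m(r)=m_\mu(r)$, and $\inf\ell_r\ge m_M(r)$. So (b) and (1) bound the first term of $q(r)$ by $M_V(r)$. By (d),
$$x(r)\le|\ell_r'|=M_V(r)\,|M_G(r,1)-M_G(r,0)|\le M_V(r)(\rho+\xi),$$
which bounds the second term. ∎

## 5 Demonstration

We compute the tradeoff for uniform types, limited liability and pass/fail noise. This is also the tradeoff under worst-case noise, because pass/fail noise maximizes $b_\mu$ by convexity.

**Proposition 5.1.** *In this environment, for $0\le\beta\le\frac12$,*
$$\inf\{\mathrm{ver}(M):M\text{ valid},\ \mathrm{bias}(M)\le\beta\}=\begin{cases}1-\sqrt{8\beta/e}&\beta\le\frac1{2e}\\[2pt]1-2\beta+2\beta\ln(2\beta)&\beta\ge\frac1{2e}.\end{cases}$$
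*If all grades must lie in $[0,1]$, the optimum is $1-\sqrt{2\beta}$.*

*Proof.* Here $\mathrm{BIAS}(\mu)=\frac12E_\mu[\gamma^2+\delta]$. For $\theta\in(0,1]$, let $K(\theta):=\max_{0<u\le1}\ln(u/\theta)/u$. This equals $1/(e\theta)$ if $\theta\le1/e$, and $\ln(1/\theta)$ otherwise. Every pair satisfies
$$\int_\theta^1\frac{F_{\gamma,\delta}(t)}t\,dt\le\delta\ln\frac1\theta+\gamma\ln^+\frac\gamma\theta\le K(\theta)(\delta+\gamma^2).$$
So $\mathrm{BIAS}(\mu)\le\beta$ implies
$$\mathrm{VER}(\mu)\ge\int_\theta^1\Big(1-\frac{m_\mu(t)}t\Big)dt\ge1-\theta-2\beta K(\theta).$$
Take $\theta=\sqrt{2\beta/e}$ in the first range (or $\theta\to0$ if $\beta=0$), and $\theta=2\beta$ in the second. Theorem 3.2 then gives the lower bound.

In the first range, take $\mu=\frac1e[\gamma,0]+(1-\frac1e)[0,0]$ with $\gamma=\sqrt{2e\beta}$. It has $\mathrm{BIAS}=\beta$ and $\mathrm{VER}=1-2\gamma/e$, which matches the bound. In the second range, $[0,2\beta]$ matches it.

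For grades in $[0,1]$, apply Theorem 4.1 with $\rho=1$. Since $m(r)\ge r(1-x(r))$, we have $q=x$. Thus $\mathcal K^\nu$ verifies $1-E_\nu[\gamma]$ and has bias $\frac12E_\nu[\gamma^2]$. By Jensen's inequality, the single cutoff $\sqrt{2\beta}$ is optimal. ∎

The table lists verification rates in this environment. The conjecture fails even when all grades lie in $[0,1]$.

| Expected bias | Conjectured in [9] | Optimum, grades in $[0,1]$ | Optimum, no cap | MCV, perfect audits |
|---|---|---|---|---|
| 0.01 | 0.980 | 0.859 | 0.828 | 0.582 |
| 0.05 | 0.900 | 0.684 | 0.616 | 0.320 |
| 0.10 | 0.800 | 0.553 | 0.458 | 0.193 |
| 0.25 | 0.500 | 0.293 | 0.153 | 0.048 |

**Example.** For uniform types and $\xi=\frac34$, the Linear Verification mechanism of [9] has $\mathrm{ver}=\frac12$, $\mathrm{bias}=\frac1{12}$ and $\mathbf B=\frac14$. Under every noise, the pair $[0,\frac16]$ has $\mathrm{BIAS}\le\frac1{12}$, $\mathbf B=\frac16$ and $\mathrm{VER}=\frac56-\frac{11}{12}\ln\frac{21}{11}\approx0.241$. It needs fewer than half as many audits.

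## 6 Conclusion

For types in $[0,1]$ and uncapped grades, mixtures of report cutoffs and score floors describe the optimal tradeoff under noisy verification. Two pairs suffice for any nonnegative weighted objective, and one pair gives a tight factor of 2.

With capped grades or a smaller type set, we have determined the optimal class only for pass/fail and worst-case noise. The optimum under milder noise remains open there. It is also open what the principal gains if truthfulness is required only for a restricted family of noise distributions.

## A Omitted Proofs of Section 3

### A.1 Proof of Lemma 3.3

Write $S=S_M$. Let $\ell_r(s):=(1-s)S(r,0)+sS(r,1)$, let $x_r$ be its slope, and put $H_r(s):=S(r,s)-\ell_r(s)$. HR1 for pass/fail noise gives $\ell_t(t)\ge\ell_r(t)$ for all $r,t$. Hence $x_r$ is nondecreasing in $r$, and $V(t):=\ell_t(t)$ is convex.

*The function $H_r$ is the same for all $r\in(0,1)$.* Fix $s$, and fix $r,t\in[\eta,1-\eta]$ with $\eta>0$. There is a distribution with mean $t$ that puts weight $\eta$ on $s$ and the rest on $\{0,1\}$. HR1 for this distribution gives
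$$\eta\big(H_r(s)-H_t(s)\big)\le\ell_t(t)-\ell_r(t)\le(x_t-x_r)(t-r).$$
The last step adds $\ell_r(r)-\ell_t(r)\ge0$. By symmetry, the same bound holds for $\eta|H_r(s)-H_t(s)|$. Split the interval between $r$ and $t$ into $n$ equal parts and sum the bounds:
$$\eta|H_r(s)-H_t(s)|\le(x_t-x_r)(t-r)/n.$$
Letting $n\to\infty$ shows that $H_r=H_t$. Call this common function $H$.

*Parts 1 and 2.* For $t\in(0,1)$, let $\widehat H(t)$ be the infimum of $E_T[H]$ over finitely supported $T$ with mean $t$. This function is convex. It is at most $H(t)$, and it is at most $0$ because $H(0)=H(1)=0$. By HR2′ it is at least the concave function $t-V(t)$.

By separation, there is an affine $A$ with $t-V(t)\le A(t)\le\widehat H(t)$ on $(0,1)$. Then $A\le H$ on $(0,1)$. Since $A\le0$, this also holds at the endpoints.

Set $h:=H-A$ and $L_r:=\ell_r+A$. This proves part 1. HR1 for the score $s=t$ gives $W(t)\le S(t,t)-h(t)$, so $W$ is finite. A finite supremum of affine functions is convex and lower semicontinuous, and hence continuous on $[0,1]$. On $(0,1)$ we have $W(t)=L_t(t)\ge t$. Continuity extends $W(t)\ge t$ to the endpoints, which proves part 2.

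*Part 3.* Let $\frac12\le r<1$. HR1 for type 1 gives $S(r,1)\le S(1,1)$. For $s\le r$, apply HR1 to the distribution on $\{s,1\}$ with mean $r$, which has positive weight on $s$. This yields $S(r,s)\ge S(1,s)\ge m_M(1)$.

For $s\in(r,1)$, we have $W(s)+h(s)=S(s,s)\ge S(1,s)\ge m_M(1)$. The bound $W(1)+h(1)\ge m_M(1)$ holds as well. To see this, let $t\uparrow1$ in the pass/fail constraint
$$(1-t)S(1,0)+tS(1,1)\le W(t)+(1-t)h(0)+th(1).$$
So, for every $s\in(r,1]$,
$$S(r,s)\ge m_M(1)-\big(W(s)-L_r(s)\big)\ge m_M(1)-|W(s)-W(r)|-|L'_{1/2}|(1-r).$$
The last step uses $L_r'\ge L_{1/2}'$. By continuity of $W$, the error terms vanish uniformly in $s$ as $r\uparrow1$. ∎

### A.2 The Optimum Need Not Be Attained

Take uniform types, scores $s=t$, and $c\in(0,1)$. We show that no valid $M$ has both $\mathrm{ver}(M)\le\mathrm{VER}([0,c])$ and $\mathrm{bias}(M)\le\mathrm{BIAS}([0,c])$.

Suppose that $M$ does, and let $m^*:=\sup_rm_M(r)$. By HR1, HR2′ and (1),
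$$S_M(t,t)\ge\max\{t,m^*\},\qquad M_V(t)\ge\frac{(t-m^*)^+}{t+\xi}.$$
The bias bound forces $m^*\le c$, and the verification bound forces $m^*\ge c$. So both inequalities are equalities almost everywhere, with $m^*=c$.

In particular, some $r_0\in(0,c)$ is never verified. Then $S_M(r_0,\cdot)$ is constant, so the function $h$ of Lemma 3.3 is affine. By continuity, $W(t)+h(t)=\max\{t,c\}$ everywhere.

For $r\in(c,1)$, the affine function $S_M(r,\cdot)$ supports $\max\{t,c\}$ at $r$, so $S_M(r,s)=s$. Hence $m_M(r)=0$, and (1) gives $M_V(r)\ge r/(r+\xi)$ on $(c,1)$. This contradicts $M_V(r)=(r-c)/(r+\xi)$ almost everywhere on that interval. ∎
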